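\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{How Cavity Spins Are Correlated\\ in the Paramagnetic Viana--Bray Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe approximation treats the neighbors of a removed spin as independent, and loop corrections are built from their connected correlations. We determine the joint asymptotic law of these correlations, of all orders, for the spin glass on Erd\H{o}s--R\'enyi graphs. The result holds for mean degree larger than one, symmetric couplings and zero field, at every temperature above the spin glass transition.

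For even $k$, the connected correlation of $k$ spins has size $N^{-(k-1)/\alpha}(\log N)^{3(k-2)/(2\alpha)}$, where $\alpha\in(0,2)$ depends on the temperature. After rescaling by explicit constants, the correlations become independent stable variables times random amplitudes that factorize over the spins. For arithmetic coupling laws, such as $\pm J$, the stable laws acquire a log-periodic modulation. We deduce the law of the effective multi-spin couplings around a cavity and of the error made by truncating its correlations.
\end{abstract}

\section{Introduction}

The Bethe approximation \cite{Bethe,MP} rests on one assumption: when a spin is removed, its neighbors become independent. Montanari and Rizzo \cite{MR} replaced this assumption by exact equations for the joint distribution of the neighbors, the cavity distribution. They parametrized it by its connected correlations $C^{(i)}_A$, where $A$ runs over the subsets of the neighborhood $\partial i$. Their leading correction keeps the sets with $|A|=2$ and discards the larger ones. The scheme has since been developed into an inference algorithm \cite{MK}.

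It is natural to ask what is being discarded. On a given large random graph, how big is the connected correlation of four, six or more cavity spins? How is it distributed, and how is it related to the pair correlations?

The rigorous theory of the high temperature phase \cite{GT} describes the free energy and the overlaps. It does not answer these questions, because disorder averages of correlations are dominated by rare groups of nearby spins. The difference between typical and average decay along a chain is studied in Ref.~\cite{MPR}. For two random spins, Ref.~\cite{MR} gives a heuristic argument for a heavy-tailed law on the scale $N^{-1/\alpha}$. We know of no prediction for the higher connected correlations. Here we find the joint law of all of them.

We work with the Viana--Bray model \cite{VB},
\begin{equation}
E(\sigma)=-\sum_{(ij)\in\G}J_{ij}\sigma_i\sigma_j,\qquad \sigma_i=\pm1 .
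\end{equation}
The graph $\G$ has vertices $1,\dots,N$, and each edge is present independently with probability $\gamma/N$, where $\gamma>1$. The couplings are i.i.d., symmetric and almost surely nonzero. Write $t=\tanh\beta J$ and $m(s)=\gamma\,\E|t|^s$. We assume
\begin{equation}
m(2)<1, \label{eq:para}
\end{equation}
which is the condition $\beta<\beta_{\rm c}$. There is then a unique $\alpha\in(0,2)$ with $m(\alpha)=1$. We set $\mu=-\gamma\,\E[\,|t|^\alpha\log|t|\,]$. The couplings are called \emph{arithmetic} if $\log|t|\in\ell\mathbb Z$ almost surely for some $\ell>0$, and $\ell$ then denotes the largest such number.

Let $C_A$ be the connected correlation (joint cumulant) of the spins in $A$ under the Boltzmann distribution. It vanishes when $|A|$ is odd. Three ingredients describe it when $|A|=k=2n+2$.

The first is an amplitude attached to each spin. On a Galton--Watson tree with Poisson$(\gamma)$ offspring and i.i.d.\ couplings, let $W^{(h)}$ be the sum of $\prod_e|t_e|^\alpha$ over the paths from the root to generation $h$. This is the martingale of Biggins \cite{Biggins}. Its $h$-th increment has variance $m(2\alpha)^h$, so it converges in $L^2$ to a limit $W$ with $\E W=1$. We take independent copies $W_1,W_2,\dots$ and write $W_A=\prod_{a\in A}W_a$.

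The second is the scale $b_k=b_k(N)$, defined by
\begin{equation}
b_k^{\,\alpha}=\frac{V_k\,g^n}{\alpha\mu}\left(\frac{\log N}{\alpha\mu}\right)^{3n}\frac1{N^{k-1}},
\qquad g=2^\alpha\,\frac{1+2m(2\alpha)}{1-m(2\alpha)}. \label{eq:scale}
\end{equation}
The positive numbers $V_k$ do not depend on the model. They come from inverting a power series:
\begin{equation}
\xi=\sum_{k=2,4,\dots}V_k\frac{x^{k-1}}{(k-1)!}
\quad\Longleftrightarrow\quad
x=\sum_{j\ge0}\frac{(-1/6)^j\,\xi^{2j+1}}{j!\,(2j+1)!}. \label{eq:V}
\end{equation}
The first values are $V_2=1$, $V_4=1/6$, $V_6=19/72$ and $V_8=1513/1296$.

The third is a measure $\Pi_k$ on $(0,\infty)$. In the non-arithmetic case $\Pi_k(\de x)=\alpha x^{-1-\alpha}\de x$. In the arithmetic case $\Pi_k$ gives mass $\alpha\ell x^{-\alpha}$ to each point $x\in2^ne^{\ell\mathbb Z}/b_k$, and so depends periodically on $\log b_k$.

\begin{theorem}
Consider the model above under condition \eqref{eq:para}. Fix $K\ge2$, and let $A$ run over the nonempty even subsets of $\{1,\dots,K\}$. For all real $\theta_A$, as $N\to\infty$,
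\begin{equation}
\E\exp\Big\{{\rm i}\sum_A\theta_A\frac{C_A}{b_{|A|}}\Big\}
=\E\exp\Big\{-\sum_AW_A\int(1-\cos\theta_Ax)\,\Pi_{|A|}(\de x)\Big\}+o(1). \label{eq:main}
\end{equation}
In particular, for non-arithmetic couplings,
\begin{equation}
\big(C_A/b_{|A|}\big)_A\ \xrightarrow{\ \rm d\ }\ \big(W_A^{1/\alpha}S_A\big)_A . \label{eq:stable}
\end{equation}
Here the $S_A$ are i.i.d.\ symmetric stable variables, independent of the $W_a$, with $\E e^{{\rm i}\theta S}=e^{-\kappa|\theta|^\alpha}$ and $\kappa=\pi/[2\Gamma(\alpha)\sin(\pi\alpha/2)]$. The same statements hold for the cavity correlations $C^{(i)}_A$ of a site conditioned to have degree $K$.
\end{theorem}

Thus a connected correlation of $k\ge4$ spins lives on a scale larger, by a power of $\log N$, than a product of $k-1$ pair correlations. Given the amplitudes, it is asymptotically independent of all the other connected correlations.

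The proof identifies $C_A$ with a sum over the trees of $\G$ that join $A$. Giving each edge the length $-\log|t_e|$ links the problem to first passage percolation. There, the nearly shortest paths between two vertices form a Poisson process with an intensity proportional to two martingale limits \cite{BHH,DSS}. In the complete graph, the shortest tree joining $k$ vertices is to first order $k-1$ times as long as the shortest path \cite{BGRS}. These facts suggest the amplitudes and the power of $N$. To prove the theorem we must also control diagrams with any number of loops, up to $\beta_{\rm c}$, at a precision far below their standard deviation. We must then find the joint statistics of the trees selected by spin-flip symmetry, which have vertices of degree four.

Section~\ref{se:general} contains the proof. In Section~\ref{se:applications} we compare the case $k=2$ with the prediction of Ref.~\cite{MR}, draw consequences for the cavity distribution, and treat the diluted ferromagnet.

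\section{The general approach}\label{se:general}

For every pair $e$ of vertices, let $t_e=\tanh\beta J_e$ if $e\in\G$ and $t_e=0$ otherwise. These variables are independent and symmetric, and $\E|t_e|^s=m(s)/N$. Subgraphs of the complete graph are identified with their edge sets. We write $|F|$ for the number of edges, $t_F=\prod_{e\in F}t_e$, $\partial F$ for the set of vertices of odd degree, and $\cyc(F)$ for the number of independent cycles. The average over the signs of the $t_e$, at fixed absolute values, is $\E_\pm$. The symbol $\lesssim$ hides a factor independent of $N$, and $O_P,o_P$ denote orders in probability.

Throughout, $A\subseteq\{1,\dots,K\}$ has $k=2n+2$ elements. We fix $s\in(\alpha,2)$ so close to $\alpha$ that $K/s>(K-1)/\alpha$. This ensures that
\begin{equation}
N^{-k/s}=o(b_k)\qquad\text{for all }k\le K. \label{eq:s}
\end{equation}
We also set $\Lambda=\alpha^{-1}\log N$ and $L=\lceil D\log N\rceil$, with $D$ so large that
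\begin{equation}
m(s)^{L/(4K)}\le N^{-4K/\alpha}. \label{eq:L}
\end{equation}
In the arithmetic case it suffices, by compactness, to prove \eqref{eq:main} along subsequences on which every $\log b_k$ converges modulo $\ell$. We fix such a subsequence and let $\Pi_k$ denote the limiting measure.

\subsection{Counting diagrams}

An \emph{$A$-diagram} is a subgraph $H$ of the complete graph in which no vertex outside $A$ has degree one. Its \emph{excess} is $|H|$ minus the number of its vertices outside $A$. In the next lemma $A$ may be empty.

\begin{lemma}\label{le:count}
Fix $0<z<1$, $M\ge1$, $D'>0$ and an integer $j_0\ge0$. The sum of $M^{\cyc(H)}(z/N)^{|H|}$ over the $A$-diagrams with $|H|\le D'\log N$ and excess at least $j_0$ is $O(N^{-j_0})$. The excess is never negative.
\end{lemma}

\begin{proof}
Components which are cycles disjoint from $A$ have zero excess. They contribute a factor at most $\exp(M\sum_{r\ge3}z^r)$. In the rest of $H$, suppress the vertices of degree two outside $A$. This leaves a multigraph with $e$ edges, whose vertices are $A$ and $v$ others of degree at least three. The excess is $j=e-v$. Since $2e\ge3v$, we have $j\ge0$, $v\le2j$ and $e\le3j$.

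There are at most $(|A|+v)^{2e}$ such multigraphs. Once the number of edges of $H$ on each of their edges is chosen, there are at most $N^{|H|-j}$ ways to choose the vertices. The diagrams of excess $j\ge1$ therefore contribute at most a constant times
\[
(2j+1)\left[\frac{M(|A|+2j)^2}{1-z}\right]^{3j}N^{-j},
\]
and those of excess zero contribute $O(1)$. The displayed term is $O(N^{-j})$ for fixed $j$. For large $N$ it is at most $N^{-j/2}$, uniformly in $1\le j\le D'\log N$. Summing over $j\ge j_0$ proves the claim.
\end{proof}

Call an $A$-diagram \emph{bad} if it has more than $L$ edges, or if $A$ lies in a single component and this component contains a cycle. The union of a bad diagram with any $A$-diagram is bad. The contributions of loops will be bounded by the single random variable
\begin{equation}
\Xi_A=\sum_{H\ {\rm bad},\ |H|\le2(K+1)L}16^{\,k\,\cyc(H)}\,t_H^2 .
\end{equation}
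Its mean is too large to be useful, so we take a fractional moment. Since $s/2<1$,
\begin{equation}
\E\,\Xi_A^{s/2}\le\sum_H16^{\,k\,\cyc(H)}\big(m(s)/N\big)^{|H|}=O(N^{-k}). \label{eq:Xi}
\end{equation}
Indeed, a bad diagram of the second kind has excess at least $k$. For one of the first kind, write $m(s)^{|H|}\le m(s)^{L/2}m(s)^{|H|/2}$, and use \eqref{eq:L} and Lemma~\ref{le:count} with $j_0=0$. By \eqref{eq:s} we conclude that $\Xi_A=o_P(b_k^2)$.

\subsection{Reduction to trees}

The high temperature expansion reads
\begin{equation}
\Big\langle\prod_{a\in B}\sigma_a\Big\rangle=\frac{Z_B}{Z},\qquad Z_B=\sum_{\partial F=B}t_F,\qquad Z=Z_\emptyset .
\end{equation}
For $0<z<1$, comparison with the Curie--Weiss model gives
\begin{equation}
\sum_{\partial F=B}\Big(\frac zN\Big)^{|F|}
\le2^{-N}\sum_\sigma\prod_{i<j}\Big(1+\frac zN\sigma_i\sigma_j\Big)
\le2^{-N}\sum_\sigma e^{\frac z{2N}(\sum_i\sigma_i)^2}\le\frac1{\sqrt{1-z}}. \label{eq:CW}
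\end{equation}
The $t_F$ are orthogonal. Taking $z=m(2)$ shows that $\E Z_B^2=O(1)$. Taking $z=m(2)^{1/2}$ shows that, uniformly in $r$,
\begin{equation}
\E\Big(\sum_{\partial F=B,\ |F|>r}t_F\Big)^2\lesssim m(2)^{r/2}. \label{eq:tail}
\end{equation}
The same bound holds for any deterministic subfamily of these terms.

We next bound the denominator, using the idea of Aizenman, Lebowitz and Ruelle \cite{ALR} that it is nearly a product over short cycles.

\begin{lemma}\label{le:Z}
$1/Z=O_P(1)$.
\end{lemma}

\begin{proof}
Fix $r$, and let $Y_r=\prod_\omega(1+t_\omega)$, where $\omega$ runs over the cycles with at most $r$ edges. With probability tending to one, those present in $\G$ are vertex-disjoint. Then $Y_r$ is the sum of $t_F$ over the vertex-disjoint unions $F$ of such cycles. Any other $F$ with $\partial F=\emptyset$ has more than $r$ edges, or has at most $r$ edges and positive excess. By \eqref{eq:tail} and Lemma~\ref{le:count}, the sum of these other terms has second moment $O(m(2)^{r/2})+o(1)$.

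It remains to show that $1/Y_r$ is tight, uniformly in $r$ and $N$. The probability that some cycle has $|t_\omega|>1-\delta$ is at most $\sum_{j\ge3}[\gamma\,\Prob(|t|>1-\delta)]^j$, which vanishes as $\delta\to0$. Outside this event,
\[
\log Y_r\ge\sum_\omega t_\omega-\delta^{-1}\sum_\omega t_\omega^2 .
\]
Finally $\E(\sum t_\omega)^2=\E\sum t_\omega^2\le\sum_jm(2)^j<\infty$. Taking $r$ large completes the proof.
\end{proof}

An \emph{$A$-tree} is a subtree $T$ of the complete graph which contains $A$ and has all its leaves in $A$. Let $u(T)$ be the value of $C_A$ when all $t_e$ outside $T$ are set to zero. It is a polynomial in the $t_e$, $e\in T$. It vanishes when any one of them does, since $A$ then splits into two independent groups. Hence each of its monomials involves every edge of $T$.

\begin{lemma}\label{le:trees}
Let $\Sigma_A$ be the sum of $u(T)$ over the $A$-trees with $|T|\le L$. Then $C_A=\Sigma_A+o_P(b_k)$.
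\end{lemma}

\begin{proof}
The formula expressing cumulants through moments gives
\[
Z^kC_A=\Phi\big((Z_B)_{B\subseteq A}\big):=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\;Z^{k-|\pi|}\prod_{B\in\pi}Z_B ,
\]
where $\pi$ runs over the partitions of $A$. Let $\hat Z_B$ be the part of $Z_B$ with $|F|\le L$, and consider the polynomial
\[
R=\Phi\big((\hat Z_B)_B\big)-\hat Z^k\,\Sigma_A .
\]
The support of each of its monomials is an $A$-diagram with at most $(k+1)L$ edges.

We claim that all these supports are bad. Let $H$ be an $A$-diagram which is not bad, and set $t_e=0$ outside $H$. The truncations then have no effect, so $R=Z^k(C_A-\Sigma_A)$. If $H$ does not connect $A$, both $C_A$ and $\Sigma_A$ vanish. Otherwise the component containing $A$ is an $A$-tree $T$, the only one in $H$, and $C_A=u(T)=\Sigma_A$. In both cases $R$ vanishes identically, which proves the claim.

A graph $H$ contains at most $2^{\cyc(H)}$ subgraphs $F$ with a prescribed $\partial F$. It contains at most $2^{k\,\cyc(H)}$ $A$-trees, since each is a union of $k-1$ paths with prescribed endpoints. So the coefficients of the monomials of $R$ supported inside $H$ have total absolute value $O(4^{k\,\cyc(H)})$.

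A monomial of $R^2$ survives the average $\E_\pm$ only if all its exponents are even. It is then at most $t_H^2$, where $H$ is its support, a bad diagram. Therefore
\[
\E_\pm R^2\lesssim\Xi_A ,
\]
and $R=o_P(b_k)$. By \eqref{eq:L} and \eqref{eq:tail}, $Z_B-\hat Z_B=o_P(b_k)$, while $Z_B=O_P(1)$ and $C_A$ is bounded. It follows that $\hat Z^k(C_A-\Sigma_A)=o_P(b_k)$. Lemma~\ref{le:Z} allows us to divide by $\hat Z^k$.
\end{proof}

\subsection{The correlation carried by a tree}

Suppressing the vertices of degree two outside $A$ turns an $A$-tree into its \emph{shape}, in which only the vertices of $A$ keep their labels. There are finitely many shapes, and they have no nontrivial automorphisms. The edges of a shape correspond to paths of the tree, called \emph{chains}. There are fewer than $2k$ of them. For a chain $c$, set $x_c=\prod_{e\in c}t_e$.

A chain is \emph{odd} or \emph{even} according to the parity of the two sets into which it divides $A$. We define the weight of the tree as
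\begin{equation}
w(T)=\prod_{c\ \rm odd}|x_c|\prod_{c\ \rm even}x_c^2 .
\end{equation}

A \emph{quartic tree} has leaf set $A$ and all its other vertices of degree four. It has $n$ internal vertices and $q=3n+1$ edges. Each internal vertex can be kept, or split in one of three ways into two adjacent vertices of degree three. We call the resulting $4^n$ shapes \emph{maximal}, and use the same word for trees with such a shape. Their odd chains are the $q$ edges of the quartic tree.

\begin{lemma}\label{le:shape}
We have $|u(T)|\lesssim w(T)$. The quantity $u(T)$ is the sign of $\prod_{c\ \rm odd}x_c$ times a function of the $|t_e|$. A shape which is not maximal has fewer than $q$ odd chains. For a maximal tree,
\begin{equation}
u(T)=(-2)^n\prod_{c\ \rm odd}x_c\prod_{c\ \rm even}x_c^2\ \Big[1+O\big(\max_{c\ \rm odd}x_c^2\big)\Big]. \label{eq:u}
\end{equation}
\end{lemma}

\begin{proof}
On a tree $Z=1$, and each partition of $A$ into even blocks contributes one monomial to $u(T)$. The exponent of $x_c$ is the number of blocks with an odd number of elements on a given side of $c$, so it has the parity of $c$. We saw that only monomials with all exponents positive remain in the sum. Thus $u(T)$ is $\prod_{\rm odd}x_c\prod_{\rm even}x_c^2$ times a polynomial in the $x_c^2$ which depends only on the shape. This proves the first two assertions.

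Now contract the even chains. We get a tree whose vertices are clusters, say $k'\le k$ clusters which meet $A$ and $n'$ which do not. A cluster of the second kind, made of $j$ vertices of the shape, has degree at least $j+2$. Its degree is even because $k$ is even, so it is at least four. Counting degrees gives $2(k'+n'-1)\ge k'+4n'$. Hence $n'\le(k'-2)/2$, and the number $k'+n'-1$ of odd chains is at most $q$.

Equality requires $k'=k$, degree one for the clusters of the first kind and degree four for the others. A cluster with one vertex of $A$ and $j$ other vertices has degree at least $j+1$. So the clusters of the first kind are single leaves. Each of the others is a vertex of degree four or a pair of vertices of degree three. The shape is therefore maximal.

To prove \eqref{eq:u}, cut a chain $c$ with endpoints $v,v'$. Summing over its inner spins leaves the product of the Boltzmann distributions of the two parts, multiplied by $1+x_c\sigma_v\sigma_{v'}$. The derivative of the cumulant generating function at $x_c=0$ is the product of the magnetizations at $v$ and $v'$ in the presence of the sources. So the term linear in $x_c$ of a joint cumulant is the product of the joint cumulants of the two parts, with $\sigma_v$ and $\sigma_{v'}$ added to their arguments. Repeated arguments are allowed here.

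Cutting all the odd chains leaves one factor for each cluster. A leaf gives the variance of a spin, which is $1$. A vertex of degree four gives the fourth cumulant of a spin, which is $-2$. Two vertices joined by an even chain $c$ give the cumulant of $(\sigma,\sigma,\sigma',\sigma')$, which is $-2x_c^2$.
\end{proof}

For a maximal tree we denote the rescaled leading term by
\begin{equation}
X(T)=\frac{(-2)^n}{b_k}\prod_{c\ \rm odd}x_c\prod_{c\ \rm even}x_c^2 .
\end{equation}

\subsection{The allowed lengths}

Give each edge the length $-\log|t_e|$, so that a chain has length $r_c=-\log|x_c|$. We shall see that, in the trees which matter, the even chains have length of order one. The odd chains share a total length close to $(k-1)\Lambda$, and this freedom produces the factor $(\log N)^{3n}$ in \eqref{eq:scale}. Not every way of sharing occurs in a typical graph, because joining a subset $B$ of $A$ already takes a length $(|B|-1)\Lambda$.

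Accordingly, let $\tau$ be a quartic tree, and let $\tau_B$ be its subtree spanned by $B$. Set
\begin{align}
\Delta_\tau&=\Big\{\lambda\in[0,\infty)^{\tau}:\ \sum_c\lambda_c=k-1\Big\},\\
\mathcal P_\tau&=\big\{\lambda\in\Delta_\tau:\ \lambda(\tau_B)\ge|B|-1\ \text{ for all }B\subsetneq A,\ |B|\ge2\big\},
\end{align}
where $\lambda(\cdot)$ is the sum over the edges of a subtree. The volume on $\Delta_\tau$ is Lebesgue measure in any $q-1$ of the coordinates. For $k=2$ it is the unit mass.

\begin{lemma}\label{le:vol}
The sum of $\vol(\mathcal P_\tau)$ over the quartic trees with leaf set $A$ is positive and equals $V_k$.
\end{lemma}

\begin{proof}
Let $k\ge4$. For an internal vertex $v$ and an edge $c$ at $v$, consider the branch formed by $c$ and everything beyond it. Define $y_{v,c}$ as the number of elements of $A$ in this branch, minus the sum of $\lambda$ over its edges. Then $\sum_{c\ni v}y_{v,c}=1$. Moreover $\lambda_c=1-y_{v,c}$ if $c$ ends in a leaf, and $\lambda_c=1-y_{v,c}-y_{v',c}$ if $c=(vv')$ is internal.

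Take three of the four variables at each vertex as coordinates. The change of variables and its inverse are affine with integer coefficients, so they preserve volume.

The complement of $\tau_B$ is an edge-disjoint union of branches, and $\lambda(\tau_B)-|B|+1$ is the sum of the corresponding $y_{v,c}$. Every single branch arises as such a complement. Hence $\mathcal P_\tau$ is described by
\[
y_{v,c}\ge0,\qquad\sum_{c\ni v}y_{v,c}=1,\qquad y_{v,c}+y_{v',c}\le1\ \text{ on internal edges}.
\]
The point $y\equiv1/4$ is interior, so the volume is positive.

Let $F(y)$ be the exponential generating function of the volumes of branches attached through a variable of value $y\in[0,1]$, with $x$ marking the leaves. A branch is a leaf, or a vertex carrying three unordered branches. Therefore
\[
F(y)=x+\frac16\int_y^1(F*F*F)(y')\,\de y' ,
\]
where $*$ is convolution on the half-line. Rooting $\tau$ at a leaf shows that $\xi:=F(0)$ is the series on the left of \eqref{eq:V}, with the sums of volumes as coefficients.

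Each coefficient of $F$ is a polynomial in $y$, and $F(y)=\xi-\frac16\int_0^yF*F*F$. Its Laplace transform, taken coefficientwise, satisfies $p\tilde F=\xi-\tilde F^3/6$. Lagrange inversion gives
\[
\tilde F(p)=\sum_{j\ge0}\frac{(3j)!}{j!\,(2j+1)!}\,\frac{(-1/6)^j\xi^{2j+1}}{p^{3j+1}},
\qquad
F(y)=\sum_{j\ge0}\frac{(-1/6)^j\xi^{2j+1}y^{3j}}{j!\,(2j+1)!}.
\]
The condition $F(1)=x$ is the right side of \eqref{eq:V}.
\end{proof}

A similar calculation for trees of degree three, leading to a Bessel function, appears in the work of Budd and Curien on Weil--Petersson volumes \cite{BC}.

\subsection{Expected numbers of trees}

The measure $\nu(\de r)=\gamma e^{-\alpha r}\Prob(-\log|t|\in\de r)$ is a probability distribution with mean $\mu$. Let $U=\sum_{j\ge1}\nu^{*j}$. We use three facts from renewal theory \cite[Ch.~XI]{Feller}. First, $U[r,r+1]$ is bounded. Second, $U[0,r]/r\to1/\mu$. Third, by Blackwell's theorem, the translates $U(r+\cdot)$ converge vaguely to Lebesgue measure divided by $\mu$; in the arithmetic case $U\{j\ell\}\to\ell/\mu$. Note also that
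\begin{equation}
\int e^{-\alpha r}U(\de r)=\frac{m(2\alpha)}{1-m(2\alpha)}<\infty . \label{eq:even}
\end{equation}

A given path with $j$ edges is present with length in $\de r$ with probability $N^{-j}e^{\alpha r}\nu^{*j}(\de r)$. An $A$-tree has $|T|+1-k$ vertices outside $A$. So, for $f\ge0$ and a sum over the $A$-trees of $\G$ with a given shape,
\begin{equation}
\E\sum_Tf\big((r_c)_c\big)\le N^{1-k}\int f(r)\prod_ce^{\alpha r_c}U(\de r_c). \label{eq:first}
\end{equation}
This bound does not use the parity of $k$. Applied to a subset $B$ with $|B|\ge2$, it shows that for each $\delta>0$,
\begin{equation}
\Prob\big\{\G\text{ contains a $B$-tree of length}\le(|B|-1-\delta)\Lambda\big\}\le N^{-\delta+o(1)}. \label{eq:short}
\end{equation}

Now $\prod_ce^{\alpha r_c}=w^{-\alpha}\prod_{\rm even}e^{-\alpha r_c}$. For a shape with $q'$ odd chains, \eqref{eq:even} and the boundedness of $U[r,r+1]$ give
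\begin{equation}
\E\,\#\{T:\ e^{-j-1}<w(T)\le e^{-j}\}\lesssim N^{1-k}e^{\alpha j}(1+j)^{q'-1},\qquad j\ge0. \label{eq:shell}
\end{equation}
Recall that $b_k^\alpha$ is proportional to $N^{1-k}(\log N)^{q-1}$. Summing over $j$ and using Lemma~\ref{le:shape}, we obtain for fixed $\eps\in(0,1)$
\begin{align}
&\limsup_N\ \E\,\#\{T:\ 2^nw(T)>b_k/\eps\}=O(\eps^\alpha),\label{eq:large}\\
&\limsup_N\ b_k^{-2}\,\E\sum_{T:\ 2^nw(T)\le\eps b_k}w(T)^2=O(\eps^{2-\alpha}),\label{eq:small}\\
&\lim_N\ \E\,\#\{T\text{ not maximal}:\ 2^nw(T)>\eps b_k\}=0.\label{eq:nonmax}
\end{align}

For maximal trees we need exact asymptotics. Fix a quartic tree $\tau$, and an interval $I$ with endpoints in $(0,\infty)$ which are not atoms of $\Pi_k$. Let $\Omega\subseteq\mathbb R^\tau$ be a finite Boolean combination of half-spaces whose boundaries meet $\Delta_\tau$ in null sets. We allow each odd chain to be lengthened by an amount $\rho_c\ge0$, which belongs to $\ell\mathbb Z$ in the arithmetic case. Define
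\[
\mathcal M(\rho)=N^{1-k}\sum_{\rm shapes}\int\mathbf 1\Big\{\Big(\frac{r_c+\rho_c}\Lambda\Big)_{c\ \rm odd}\in\Omega,\ \ |X|\in I\Big\}\prod_ce^{\alpha r_c}U(\de r_c).
\]
The sum is over the $4^n$ maximal shapes obtained from $\tau$, and $X$ is computed with the lengthened chains.

\begin{lemma}\label{le:renewal}
For all $\rho$ we have $\mathcal M(\rho)\lesssim e^{-\alpha\sum\rho_c}$. Uniformly for $\max\rho_c\le2(\log N)^{3/4}$,
\begin{equation}
\mathcal M(\rho)=e^{-\alpha\sum\rho_c}\left[\frac{\vol(\Omega\cap\Delta_\tau)}{V_k}\,\Pi_k(I)+o(1)\right]. \label{eq:renewal}
\end{equation}
The same asymptotics hold if $U$ is restricted to its terms with $j\le L/(4K)$. For $\delta>0$, the part of $\mathcal M(0)$ in which the even chains have total length above $\delta\Lambda$ tends to zero.
\end{lemma}

\begin{proof}
With $x=|X|$ we have
\[
\prod_ce^{\alpha r_c}=e^{-\alpha\sum\rho_c}\ 2^{n\alpha}\,b_k^{-\alpha}\,x^{-\alpha}\prod_{c\ \rm even}e^{-\alpha r_c}.
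\]
Fix the even lengths. The condition $x\in I$ confines the sum of the odd lengths to an interval of bounded size below $K\Lambda$. This set has $U^{\otimes q}$-measure $O(\Lambda^{q-1})$, uniformly in $\rho$ and in the even lengths. Together with \eqref{eq:even}, this proves the first and last assertions. It also allows dominated convergence in the even lengths.

For fixed even lengths and $\rho$ in the stated range, the interval lies at $(k-1)\Lambda+o(\Lambda)$. Discard the points for which the rescaled vector is within $\eta$ of a coordinate hyperplane or of a hyperplane bounding $\Omega$. Since $U[r,r+1]$ is bounded, their measure divided by $\Lambda^{q-1}$ vanishes as $N\to\infty$ and then $\eta\to0$. On the remaining set, integrate one odd length by Blackwell's theorem. Integrate the other $q-1$ using the convergence of $\Lambda^{-1}U(\Lambda\,\cdot)$ to Lebesgue measure divided by $\mu$. The integral of $x^{-\alpha}$ over the odd lengths becomes
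\[
\mu^{-q}\Lambda^{q-1}\big[\vol(\Omega\cap\Delta_\tau)\,\Pi_k(I)/\alpha+o(1)\big].
\]
The even lengths and the sum over shapes give $[1+3m(2\alpha)/(1-m(2\alpha))]^n=2^{-n\alpha}g^n$. Substituting \eqref{eq:scale} yields \eqref{eq:renewal}.

Finally, by \eqref{eq:L},
\[
\sum_{j>L/(4K)}\nu^{*j}[0,K\Lambda]\le e^{(s-\alpha)K\Lambda}\sum_{j>L/(4K)}m(s)^j\lesssim N^{-2K/\alpha}.
\]
The other chains contribute only powers of $\log N$, so these terms are negligible.
\end{proof}

\subsection{The Poisson limit}

Fix small $\eps,\delta>0$, such that $\eps$ and $1/\eps$ are not atoms of any $\Pi_k$. In this subsection constants may depend on them. For a maximal tree $T$ with quartic tree $\tau$, put $\lambda_c=r_c/\Lambda$ on the odd chains. We call $T$ \emph{good} if $|T|\le L$, if $\eps<|X(T)|\le1/\eps$, and if
\begin{equation}
\lambda_c>\delta\ \text{ for all odd }c,\qquad\lambda(\tau_B)>|B|-1+\delta\ \text{ for all }B\subsetneq A,\ |B|\ge2. \label{eq:good}
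\end{equation}
Let $f_{k,\delta}V_k$ be the volume of the part of $\Delta_\tau$ where \eqref{eq:good} holds, summed over $\tau$. By Lemma~\ref{le:vol}, $f_{k,\delta}\to1$ as $\delta\to0$.

\begin{lemma}\label{le:poisson}
The point processes $\{X(T):T\text{ a good $A$-tree}\}$ converge jointly in distribution. Given $W_1,\dots,W_K$, their limits are independent Poisson processes. The absolute values have intensity $f_{k,\delta}W_A\Pi_k$ on $(\eps,1/\eps]$, and the signs are independent and uniform.
\end{lemma}

We condition on the neighborhoods of the marked vertices $1,\dots,K$ and apply Poisson approximation to the rest of the graph, as is done for paths in Ref.~\cite{DSS}. We use the following result \cite[Theorem~2]{AGG}. Let $\chi_i$ be finitely many indicators, each independent of the family of those outside a neighborhood $\mathcal N_i\ni i$. Their joint law differs in total variation from that of independent Poisson variables with the same means by at most $4(\mathcal B_1+\mathcal B_2)$, where
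\[
\mathcal B_1=\sum_i\sum_{j\in\mathcal N_i}\E\chi_i\,\E\chi_j,\qquad
\mathcal B_2=\sum_i\sum_{j\in\mathcal N_i\setminus i}\E\chi_i\chi_j .
\]

\begin{proof}
\emph{Exploration.} Let $h=\lfloor\sqrt{\log N}\rfloor$. Reveal, breadth first, every $t_e$ with an endpoint at graph distance less than $h$ from the marked vertices. Call the resulting $\sigma$-field $\mathcal F$. The unrevealed variables keep their original joint law.

The expected number of vertices reached is $N^{o(1)}$. By the usual branching process coupling, with probability tending to one the explored graph has at most $N^{1/4}$ vertices and coincides with $h$ generations of $K$ independent Galton--Watson trees. We work on this event. Let $\mathcal D_a$ be generation $h$ of the tree of $a$, and let $\rho_v$ be the length of the path from $a$ to $v\in\mathcal D_a$. Under the coupling,
\[
\sum_{v\in\mathcal D_a}e^{-\alpha\rho_v}=W_a^{(h)}\longrightarrow W_a .
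\]
The terms with $\rho_v>(\log N)^{3/4}$ have total mean at most $h\mu/(\log N)^{3/4}$, which tends to zero.

Call a maximal $A$-tree with $|T|\le L$ \emph{standard} if it has two properties. It leaves each $a\in A$ along the explored path to some $v_a\in\mathcal D_a$. Its remaining vertices, of which there is at least one, are all unexplored. Outside the event above, no tree is standard.

\emph{Conditional means.} Fix the $v_a$. The unexplored vertices of a standard tree can be chosen as in \eqref{eq:first}, up to a factor $1+o(1)$, since $L=O(\log N)$. So Lemma~\ref{le:renewal} gives the conditional mean number of standard good trees, with the chain at $a$ lengthened by $\rho_{v_a}$. The restriction $|T|\le L$ is harmless, because it holds whenever each chain has at most $L/(4K)$ unrevealed edges. For $k=2$ the single chain receives both shifts, and the term $j=1$ of $U$ is absent, which does not affect Blackwell's theorem.

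The sign of $X(T)$ is conditionally uniform. Summing over the $v_a$, we find for $I\subseteq(\eps,1/\eps]$ and either choice of sign
\begin{equation}
\E\big[\#\{T\text{ standard and good}:\ \pm X(T)\in I\}\,\big|\,\mathcal F\big]\longrightarrow\tfrac12f_{k,\delta}W_A\Pi_k(I) \label{eq:condmean}
\end{equation}
in probability.

By \eqref{eq:first} and Lemma~\ref{le:renewal} with $\rho=0$, the expected number of all good $A$-trees is at most $f_{k,\delta}\Pi_k(\eps,1/\eps]+o(1)$. Since $\E W_A=1$, Fatou's lemma and \eqref{eq:condmean} show that the standard ones already account for this amount. So, with probability tending to one, every good tree is standard.

\emph{The term $\mathcal B_1$.} Divide the range of $X$ into finitely many intervals whose endpoints are not atoms. For each $A$, each standard $A$-tree and each interval, take the indicator that the tree is good with $X(T)$ in the interval. Given $\mathcal F$, two indicators are neighbors if their trees share an unrevealed edge. Let $\mathcal S=O_P(1)$ be the sum of all the conditional means.

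Neighboring trees share an unexplored vertex. By symmetry among these vertices, the trees through a given one have total conditional mean at most $2L\mathcal S/N$. Hence $\mathcal B_1\le2L^2\mathcal S^2/N$, which tends to zero in probability.

\emph{The term $\mathcal B_2$.} Only distinct trees $T,T'$ contribute. Let $A,A'$ be their leaf sets, of sizes $k,k'$. Being standard, they contain no other marked vertices. Let $H=T\cup T'$, and let $Q$ be the forest of their common vertices and edges. Suppose that $Q$ has $p$ components, of which $p_0$ contain no marked vertex. The other components divide $A\cap A'$ into sets $B$, and we put
\[
d=\sum_B(|B|-1)=|A\cap A'|-p+p_0 .
\]
If the trees share an unrevealed edge, then
\begin{equation}
p_0\ge1,\qquad\text{or}\quad d\ge1,\qquad\text{or}\quad|Q|>h. \label{eq:cases}
\end{equation}
Indeed, if the component of that edge contains a marked vertex $a$, it contains the explored path from $a$ to $v_a$. So $\E\mathcal B_2$ is at most the expected number of pairs of distinct good trees which satisfy \eqref{eq:cases} and have no marked vertices other than their leaves. This number no longer refers to the exploration.

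Fix the isomorphism type of the pair, with the marked vertices labeled. The graph $H$ has $|H|+2-p$ vertices, of which
\[
|H|-(k-1)-(k'-1)+d-p_0
\]
are unmarked. A good tree has $|t_T|\ge w(T)\gtrsim b_k$, so that $1\lesssim N^{k-1}|t_T|^\alpha$. Also $t_Tt_{T'}=t_Ht_Q$. The expected number of good pairs of the given type is therefore at most a constant times
\begin{equation}
N^{d-p_0}\,N^{|H|}\ \E\big[\,|t_H|^\alpha|t_Q|^\alpha\,;\ T,T'\text{ good}\big]. \label{eq:pair}
\end{equation}

If $d=0$, this is at most $N^{-p_0}m(2\alpha)^{|Q|}$. If $d\ge1$, consider a component of $Q$ whose marked set $B$ has at least two elements. It contains the subtree spanned by $B$, which is the same in $T$ and $T'$. We cannot have $B=A=A'$, since $T\ne T'$. So \eqref{eq:good}, applied to one of the two trees, shows that this component is longer than $(|B|-1+\delta)\Lambda$. It follows that $|t_Q|^\alpha\le N^{-d-\delta}$, and \eqref{eq:pair} is at most $N^{-p_0-\delta}$.

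Each tree has $L^{O(1)}$ isomorphism types. Each component of $Q$ has at most $K$ leaves, and is determined by their positions in the two trees. Since $p\le K+p_0$, there are $L^{O(1+p_0)}$ types of pairs with a given $p_0$. Summing over the cases \eqref{eq:cases} gives
\[
\E\mathcal B_2\le(\log N)^{O(1)}\big[N^{-1}+N^{-\delta}+m(2\alpha)^h\big]\longrightarrow0 .
\]
The Poisson approximation, applied conditionally on $\mathcal F$, and \eqref{eq:condmean} now prove the lemma.
\end{proof}

\subsection{Summing over the trees}

We can now prove the theorem by the usual passage from a Poisson process to a stable sum \cite{LWZ}. By Lemma~\ref{le:trees} we may replace $C_A$ by $\Sigma_A$. We first show that the trees which are not good can be dropped, taking the limits in the order $N\to\infty$, $\delta\to0$, $\eps\to0$.

Let $\Sigma'$ be the contribution of the trees with $2^nw(T)\le\eps b_k$. By Lemma~\ref{le:shape}, $\E_\pm[u(T)u(T')]$ vanishes unless the odd chains of $T$ and $T'$ cover the same edges. If they do and $T\ne T'$, then $H=T\cup T'$ is connected and contains a cycle, and $w(T)w(T')\le t_H^2$. At most $4^{k\,\cyc(H)}$ pairs have union $H$. Hence
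\[
\E_\pm(\Sigma')^2\lesssim\sum_{T:\ 2^nw(T)\le\eps b_k}w(T)^2+\Xi_A .
\]
By \eqref{eq:Xi}, \eqref{eq:small} and the conditional Chebyshev inequality, for every $\eta>0$,
\[
\limsup_N\Prob\{|\Sigma'|>\eta b_k\}=O(\eps^{2-\alpha}/\eta^2).
\]
By \eqref{eq:large} and \eqref{eq:nonmax}, outside an event of probability $O(\eps^\alpha)+o(1)$ all the remaining trees are maximal and have $\eps<|X|\le1/\eps$.

Such a tree can violate \eqref{eq:good} in two ways. It may still satisfy $\lambda(\tau_B)\ge|B|-1-2\delta$ for all $B$. The corresponding part of $\Delta_\tau$ has a volume which vanishes with $\delta$, and by Lemma~\ref{le:renewal} so does the limiting expected number of these trees.

Otherwise $\lambda(\tau_B)<|B|-1-2\delta$ for some $B$. Then either the even chains have total length above $\delta\Lambda$, or $\G$ contains a $B$-tree of length at most $(|B|-1-\delta)\Lambda$. Both events have vanishing probability, by Lemma~\ref{le:renewal} and \eqref{eq:short}.

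For a good tree, \eqref{eq:u} gives $u(T)/b_k=X(T)[1+O(N^{-2\delta/\alpha})]$. By Lemma~\ref{le:poisson}, the joint characteristic function of the sums over good trees converges to
\[
\E\exp\Big\{-\sum_Af_{|A|,\delta}\,W_A\int_\eps^{1/\eps}(1-\cos\theta_Ax)\,\Pi_{|A|}(\de x)\Big\}.
\]
Letting $\delta\to0$ and $\eps\to0$ proves \eqref{eq:main}. In the non-arithmetic case the full integral equals $\kappa|\theta_A|^\alpha$, which gives \eqref{eq:stable}.

Finally, the graph left after removing a site $i$ is independent of $\partial i$. It has $N-1$ vertices and edge probability $\gamma/N$. Its law has relative entropy $O(1/N)$ with respect to the law with edge probability $\gamma/(N-1)$. Since $b_k(N-1)/b_k(N)\to1$, the result carries over to the $C^{(i)}_A$. \qed

\section{Applications}\label{se:applications}

Throughout this section the couplings are non-arithmetic and the field is zero. The first two subsections concern the spin glass under condition \eqref{eq:para}.

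\subsection{Two and four spins}

For two spins the theorem reads
\begin{equation}
(\alpha\mu N)^{1/\alpha}\,\langle\sigma_1\sigma_2\rangle\ \xrightarrow{\ \rm d\ }\ (W_1W_2)^{1/\alpha}S .
\end{equation}
This proves the scale $N^{-1/\alpha}$ and the tail exponent $\alpha$ predicted in Ref.~\cite{MR}. The limit law, however, differs from the one proposed there, whose characteristic function solves
\begin{equation}
\phi(\theta)=\exp\{-\gamma[1-\E\,\phi(t\theta)]\}. \label{eq:MR}
\end{equation}

To see this, note that $W$ has the law of $\sum_j|t_j|^\alpha W_j$, with a Poisson$(\gamma)$ number of terms. So $\zeta=\Prob(W=0)$ is the root in $(0,1)$ of $\zeta=e^{-\gamma(1-\zeta)}$. The true characteristic function, $\E\exp\{-\kappa W_1W_2|\theta|^\alpha\}$, tends to $2\zeta-\zeta^2$ as $\theta\to\infty$. Equation \eqref{eq:MR} only allows the limits $\zeta$ and $1$.

The equation does hold conditionally on $W_2$. The correlations of the different neighbors of spin $1$ with spin $2$ all share the amplitude of spin $2$, so they are independent only once it is fixed.

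For four spins we find
\begin{equation}
\left[\frac{6(\alpha\mu)^4N^3}{g\,(\log N)^3}\right]^{1/\alpha}C_{1234}\ \xrightarrow{\ \rm d\ }\ (W_1W_2W_3W_4)^{1/\alpha}S .
\end{equation}
The scale is much smaller than that of $C_{12}C_{34}$, so Wick's formula holds to leading order in a typical sample. It is larger than that of $C_{12}C_{13}C_{14}$ by the factor $(\log N)^{3/\alpha}$.

\subsection{The cavity distribution}

Condition a site $i$ to have degree $K$, and drop the superscript $(i)$. Its cavity distribution can be written in terms of effective couplings,
\begin{equation}
P_i(\sigma_{\partial i})\propto\exp\Big\{\sum_A\mathcal J_A\prod_{a\in A}\sigma_a\Big\},
\end{equation}
where by symmetry only even sets appear. We claim that
\begin{equation}
\mathcal J_A=C_A+o_P(b_{|A|}), \label{eq:J}
\end{equation}
so that the effective couplings have the joint limit law \eqref{eq:stable} as well.

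Indeed, $2^KP_i$ is the sum of $\prod_B(C_B\prod_{a\in B}\sigma_a)$ over the families of disjoint nonempty even sets $B\subseteq\partial i$. So $\mathcal J_A$ is an analytic function of the $C_B$ near zero, with linear term $C_A$. Every $C_B$ is $O_P(N^{-1/\alpha})$. The Taylor remainder of order $k=|A|$ is therefore $o_P(b_k)$, and only finitely many monomials $C_{B_1}\cdots C_{B_j}$ need to be examined.

The logarithm of $2^KP_i$ is additive over families of sets with disjoint unions. Hence a monomial occurs in $\mathcal J_A$ only if $B_1,\dots,B_j$ form a connected hypergraph which covers $A$. This implies $\sum_l(|B_l|-1)\ge k-1$. If the inequality is strict, the monomial is smaller than $b_k$ by a power of $N$. If it is an equality, \eqref{eq:scale} shows that the monomial is
\[
O_P\Big(N^{-(k-1)/\alpha}(\log N)^{3(k-1-j)/(2\alpha)}\Big),
\]
which is $o_P(b_k)$ for $j\ge2$. This proves \eqref{eq:J}. The argument depends on the logarithms, since all monomials of the last kind carry the same power of $N$.

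We can also compute the error caused by truncating the cavity correlations. Putting the site $i$ back multiplies $Z$ by
\begin{equation}
\mathcal Z_i=\sum_{A\subseteq\partial i,\ |A|\ \rm even}\ \prod_{a\in A}t_{ia}\ \Big\langle\prod_{a\in A}\sigma_a\Big\rangle^{(i)} .
\end{equation}
Sums of this form are the denominators of the exact cavity equations of Ref.~\cite{MR}. For even $k\le K$, let $\mathcal Z_i^{<k}$ be the value obtained by setting all connected correlations of $k$ or more spins to zero. Then
\[
\mathcal Z_i-\mathcal Z_i^{<k}=\sum_{|A|=k}C_A\prod_{a\in A}t_{ia}+o_P(b_k).
\]
The $t_{ia}$ are independent of the cavity system. Using \eqref{eq:stable} and the stability of $S$, we obtain
\begin{equation}
\frac{\mathcal Z_i-\mathcal Z_i^{<k}}{b_k}\ \xrightarrow{\ \rm d\ }\ \Big[\sum_{|A|=k}\ \prod_{a\in A}|t_a|^\alpha W_a\Big]^{1/\alpha}S ,
\end{equation}
where $t_1,\dots,t_K$ are independent copies of $t$. For $k=2$ this is the error of the Bethe approximation. For $k=4$ it is the error left when the pair correlations are known exactly and kept to all orders.

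\subsection{The diluted ferromagnet}

Suppose now that the couplings are positive and that $m(1)<1<\gamma$. This is the paramagnetic phase of the ferromagnet, and $\alpha<1$. Then, with the same $b_k$,
\begin{equation}
\big(C_A/b_{|A|}\big)_A\ \xrightarrow{\ \rm d\ }\ \big((-1)^{|A|/2-1}\,W_A^{1/\alpha}S^+_A\big)_A ,
\end{equation}
where the $S_A^+$ are i.i.d.\ positive stable variables, independent of the $W_a$, with $\E e^{-\theta S^+}=e^{-\Gamma(1-\alpha)\theta^\alpha}$.

The proof is the same, with $s$ chosen in $(\alpha,1)$ and the averages over signs replaced as follows.
\begin{enumerate}
\item Lemma~\ref{le:Z} is immediate, since $Z\ge1$. Equation \eqref{eq:CW} gives $\E Z_B=O(1)$ and $\E(Z_B-\hat Z_B)\lesssim m(1)^{L/2}$.
\item In Lemma~\ref{le:trees}, subadditivity of $x\mapsto x^s$ bounds $\E|R|^s$ directly by a constant times the sum in \eqref{eq:Xi}.
\item By \eqref{eq:shell}, the small trees satisfy $\limsup_N\E|\Sigma'|/b_k=O(\eps^{1-\alpha})$.
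\item In Lemma~\ref{le:poisson}, all the points have the sign $(-1)^n$.
\end{enumerate}

We end with two cases that the argument leaves open. At the spin glass transition $\alpha=2$, and there is no room for the exponent $s$ in \eqref{eq:Xi}. In an external field, spin-flip symmetry no longer suppresses the even chains. We expect trees of degree three to dominate there, with a different power of the logarithm, but we have not proved this.

\end{document}
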